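\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=black]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cM}{\mathcal M}
\newcommand{\ccV}{\mathscr V}
\newcommand{\dv}{\operatorname{div}_\varphi}

\title{Finite Horizon Mean Field Games on Networks\\
with Lipschitz Hamiltonians: a Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Achdou, Dao, Ley and Tchou on second order mean
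field games on a finite network, with a finite horizon, general Kirchhoff conditions and
a Lipschitz Hamiltonian. A weak solution exists for couplings that are continuous with
linear growth on $L^2$, and it is unique for strictly increasing couplings. Both equations
are reduced to one Cauchy problem for a self-adjoint operator, which also yields the
regularity results. One assertion of the original statement has to be corrected. For a
smoothing coupling and a $C^2$ terminal cost satisfying the Kirchhoff conditions, the value
function is $C^{2,1}$ except possibly at the vertices at the final time, and it is $C^{2,1}$
there if and only if a compatibility condition holds. The $H^2$ regularity of the density,
for a Lipschitz $\partial_pH$ and an $H^1$ initial density with the prescribed jumps, is
obtained without any smoothing assumption on the coupling.
\end{abstract}

\section{Introduction and main results}\label{sec:intro}

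Mean field games (MFGs) were introduced by Lasry and Lions \cite{LL} to describe Nash
equilibria among a continuum of agents. They lead to a backward Hamilton-Jacobi equation for
a value function $v$, coupled with a forward Fokker-Planck equation for a density $m$. When
the agents move on a network, these equations are completed by transmission conditions at
the vertices. Stationary problems of this kind are studied in \cite{CM,ADLT0,BC}, and a
time-dependent model with a quadratic Hamiltonian in \cite{CCM}.

This paper is concerned with the main theorem of Achdou, Dao, Ley and Tchou
\cite[Theorem~1.11]{ADLT}, which treats a finite horizon and arbitrary positive weights in
the Kirchhoff conditions. In that setting $v$ is continuous while $m$ jumps at the vertices.
The proof in \cite{ADLT}, the only one that we know, relies on three Galerkin constructions
in which trial and test functions lie in different spaces. The Hamilton-Jacobi equation is
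solved by truncation and compactness. For its regularity, the equation is differentiated in
space, the resulting problem with nonlinear vertex conditions is solved in a further pair of
spaces, $v$ is recovered by integration along paths, and the Schauder theory of von Below
\cite{Below} is applied.

None of these steps is needed below. We take from \cite{ADLT} a weight $\varphi$ which has
the same jumps as $m$, and the associated symmetric form. They serve there to build test
functions and a Galerkin basis. Here $\varphi\,dx$ becomes the reference measure, so that the
equations for $v$ and $m/\varphi$ are Lipschitz perturbations of the same self-adjoint heat
equation. One application of the contraction principle then gives existence, uniqueness and
stability for both. The regularity of $v$ is read off from Duhamel's formula. The regularity
of $m$ comes from the same contraction lemma, after an explicit change of unknown which
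removes the drift from the vertex conditions. No result on parabolic equations, on networks
or elsewhere, is assumed.

Several of the ideas have classical sources. Symmetric forms for diffusion on networks are
developed in \cite{KMS}. The way in which we differentiate Duhamel's formula is standard for
analytic semigroups \cite[Section~4.3]{Pazy}. Exponential factors are a familiar means of
turning Robin conditions into Neumann conditions, and the Hopf-Cole transform plays this role
on networks in \cite{CCM}. Our exponent is given by a formula (Lemma~\ref{lem:lift}) which
takes the place of parabolic trace theorems \cite[Chapter~4]{LM} and of maximal regularity
results for time-dependent Robin conditions \cite{AM,DZ}. The final fixed point and the
uniqueness argument are the usual ones, see \cite{LL,ADLT}.

One assertion of \cite[Theorem~1.11]{ADLT} is false as stated: the derivatives $\partial_tv$
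and $\partial^2v$ may be discontinuous at a vertex at time $T$. We give a counterexample in
Remark~\ref{rem:counter}, and we prove the assertion under a compatibility condition which
is necessary and sufficient. Conditions of this type are known in the linear theory, see
\cite{Below} and the discussion in \cite{MO}. Everything else in the theorem is proved under
the original assumptions or weaker ones.

The rest of Section~\ref{sec:intro} contains the setting and the statement.
Section~\ref{sec:prelim} solves the basic Cauchy problem. The Fokker-Planck and
Hamilton-Jacobi equations are treated in Sections~\ref{sec:FP} and~\ref{sec:HJ}, and the
coupled system in Section~\ref{sec:MFG}.

\subsection{Networks and function spaces}

\subsubsection{The geometry}

The notation follows \cite{ADLT}. The network $\Gamma$ is a connected union of finitely many
closed segments $\Gamma_\alpha$, $\alpha\in\cA$, which meet only at their endpoints. These
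endpoints are the vertices $\nu_i$, $i\in I$, and
$\cA_i=\{\alpha:\nu_i\in\Gamma_\alpha\}$. We identify $\Gamma_\alpha$ with $[0,\ell_\alpha]$
and write $\partial$ for the derivative in this coordinate. We set $n_{i\alpha}=-1$ if
$\nu_i$ is the end $0$ of $\Gamma_\alpha$, and $n_{i\alpha}=1$ if it is the end
$\ell_\alpha$.

Each edge carries a diffusion constant $\mu_\alpha>0$, and $\mu$ is the function equal to
$\mu_\alpha$ on $\Gamma_\alpha$. Each vertex carries weights $\gamma_{i\alpha}>0$,
$\alpha\in\cA_i$, normalized by $\sum_{\alpha\in\cA_i}\gamma_{i\alpha}\mu_\alpha=1$.

\subsubsection{Function spaces}

We write $PC(\Gamma)=\prod_\alpha C(\Gamma_\alpha)$, with the supremum norm
$\|\cdot\|_\infty$, and $H^s_b(\Gamma)=\prod_\alpha H^s(0,\ell_\alpha)$ for $s=1,2$. A
function $q$ in one of these spaces has one value $q|_{\Gamma_\alpha}(\nu_i)$ for each
$\alpha\in\cA_i$, and it is continuous at $\nu_i$ when these values agree. We set
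\[
K_i(q)=\sum_{\alpha\in\cA_i}\gamma_{i\alpha}n_{i\alpha}\,q|_{\Gamma_\alpha}(\nu_i).
\]
Let $H^s(\Gamma)=H^s_b(\Gamma)\cap C(\Gamma)$, and
\begin{align*}
V&=H^1(\Gamma),\\
W&=\{w\in H^1_b(\Gamma):\ \text{for all $i$, }
 w|_{\Gamma_\alpha}(\nu_i)/\gamma_{i\alpha}\text{ does not depend on }\alpha\in\cA_i\},\\
D&=\{u\in C(\Gamma):\ u|_{\Gamma_\alpha}\in C^2(\Gamma_\alpha)\text{ for all }\alpha,\
 K_i(\mu\partial u)=0\text{ for all }i\}.
\end{align*}
The set of probability densities on $\Gamma$ is $\cM$. For a time interval $J$, a function
belongs to $C^{2,1}(\Gamma\times J)$ if it is continuous on $\Gamma\times J$ and its
derivatives $\partial$, $\partial^2$, $\partial_t$ exist and are continuous on each
$\Gamma_\alpha\times J$. Finally, we fix $T>0$ and set $Q=\Gamma\times(0,T)$ and
\[
Y=L^2(0,T;H^2(\Gamma))\cap W^{1,2}(0,T;L^2(\Gamma)).
\]
We recall that $Y\subset C([0,T];V)$, by \cite[Section~5.9.2, Theorem~4]{Evans} applied on
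each edge.

\subsection{Assumptions and main results}

The MFG system is
\begin{equation}\label{eq:MFG}
\begin{cases}
-\partial_tv-\mu\partial^2v+H(x,\partial v)=\ccV[m(t)]&\text{in the edges},\\
\partial_tm-\mu\partial^2m-\partial\big(m\,\partial_pH(x,\partial v)\big)=0
 &\text{in the edges},\\
v(t)\in V,\quad K_i(\mu\partial v)=0&\text{for }i\in I,\\
m(t)\in W,\quad\displaystyle\sum_{\alpha\in\cA_i}n_{i\alpha}
 \big(\mu\partial m+m\,\partial_pH(x,\partial v)\big)\big|_{\Gamma_\alpha}(\nu_i)=0
 &\text{for }i\in I,\\
v(T)=v_T,\quad m(0)=m_0.
\end{cases}
\end{equation}

\subsubsection{Running assumptions (H)}

As in \cite{ADLT}, we assume the following throughout.
\begin{itemize}
\item[] (Hamiltonian) Each $H^\alpha=H|_{\Gamma_\alpha\times\R}$ is of class $C^1$ and
convex in $p$. For some constant $C_0$, we have $|\partial_pH^\alpha|\le C_0$, and both
$H^\alpha$ and $|\partial_xH^\alpha|$ are at most $C_0(1+|p|)$.
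\item[] (Coupling) The map $\ccV:L^2(\Gamma)\to L^2(\Gamma)$ is continuous, and
$\|\ccV[m]\|_{L^2}\le C(1+\|m\|_{L^2})$.
\item[] (Data) $m_0\in L^2(\Gamma)\cap\cM$ and $v_T\in V$.
\end{itemize}

\subsubsection{Further assumptions on the coupling}

The coupling is called \emph{strictly increasing} if
$\int_\Gamma(m_1-m_2)(\ccV[m_1]-\ccV[m_2])\,dx>0$ for all distinct
$m_1,m_2\in L^2(\Gamma)\cap\cM$. We call it \emph{smoothing} if it is a Lipschitz map from
$W'$ to $H^1_b(\Gamma)$. This is the stronger assumption of \cite[Section~1.4.4]{ADLT}. A
density $m$ acts on $V$ or $W$ by $w\mapsto\int_\Gamma mw\,dx$.

\subsubsection{Definition of solutions and main result}

\begin{defn}\label{def:sol}
A pair $(v,m)$ is a weak solution of \eqref{eq:MFG} if
\[
v\in Y,\qquad m\in L^2(0,T;W)\cap C((0,T];L^2(\Gamma)\cap\cM),\qquad
\partial_tm\in L^2(0,T;V'),
\]
if $v(T)=v_T$ and $m(0)=m_0$, and if, for a.e.\ $t$,
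\begin{align}
\int_\Gamma\big(-\partial_tv\,w+\mu\,\partial v\,\partial w+H(x,\partial v)w\big)dx
 &=\int_\Gamma\ccV[m(t)]\,w\,dx&&\text{for all }w\in W,\label{eq:weakHJ}\\
\langle\partial_tm,w\rangle+\int_\Gamma\big(\mu\partial m
 +m\,\partial_pH(x,\partial v)\big)\partial w\,dx&=0&&\text{for all }w\in V.\label{eq:weakFP}
\end{align}
\end{defn}

This is \cite[Definition~1.10]{ADLT}, with the signs in \eqref{eq:weakHJ} taken from
\cite[Section~4]{ADLT} so that they agree with \eqref{eq:MFG}.

\begin{thm}\label{thm:main}
Assume (H).
\begin{itemize}
\item[(i)] (Existence) System \eqref{eq:MFG} has a weak solution.
\item[(ii)] (Uniqueness) It has only one when $\ccV$ is strictly increasing.
\item[(iii)] (Regularity) Let $(v,m)$ be any weak solution.
\begin{itemize}
\item[(a)] Suppose that $\ccV$ is smoothing and $v_T\in D$. Set
\begin{equation}\label{eq:xi}
\xi=\mu\partial^2v_T-H(\cdot,\partial v_T)+\ccV[m(T)]\in PC(\Gamma).
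\end{equation}
Then $v\in C^{2,1}(\Gamma\times[0,T))$. The derivatives $\partial v$, $\partial^2v$,
$\partial_tv$ are bounded, and they are continuous on each $\Gamma_\alpha\times[0,T]$ except
possibly at the points $(\nu_i,T)$ such that $\xi$ is discontinuous at $\nu_i$. Moreover,
$v\in C^{2,1}(\Gamma\times[0,T])$ if and only if $\xi\in C(\Gamma)$.
\item[(b)] Suppose that each $\partial_pH^\alpha$ is Lipschitz on $\Gamma_\alpha\times\R$ and
that $m_0\in W$. Then
\[
m\in C([0,T];W)\cap W^{1,2}(0,T;L^2(\Gamma))\cap L^2(0,T;H^2_b(\Gamma)).
\]
\end{itemize}
\end{itemize}
\end{thm}

In \cite{ADLT}, both (a) and (b) are stated for a smoothing coupling and for $v_T\in D$ of
class $C^{2+\eta}$ on the edges. Here (a) needs no H\"older condition on $\partial^2v_T$, and
(b) needs neither assumption. In particular (b) covers the local couplings
$\ccV[m](x)=F(m(x))$ with $F$ Lipschitz.

\begin{rem}\label{rem:counter}
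In \cite{ADLT} the conclusion $v\in C^{2,1}(\Gamma\times[0,T])$ is asserted without the
condition $\xi\in C(\Gamma)$. To see that this fails, take $\Gamma=[-1,1]$ with vertices
$-1,0,1$, equal weights at $0$, $\mu=1$, $H=0$, $\ccV=0$, $m_0=1/2$, and
\[
v_T=0\ \text{ on }[-1,0],\qquad v_T(x)=1-\cos\pi x\ \text{ on }[0,1].
\]
The function $v_T$ is continuous, it is smooth on each edge, and its derivative vanishes at
the three vertices. So all the assumptions of \cite[Theorem~1.11(iii)]{ADLT} hold. If $v$
belonged to $C^{2,1}(\Gamma\times[0,T])$, the equation $\partial_tv=-\partial^2v$ would hold
at $(0,T)$ on both edges. The derivative of $t\mapsto v(0,t)$ at $T$ would then be equal both
to $0$ and to $-\pi^2$.
\end{rem}

\section{Preliminary: a self-adjoint heat equation on the network}\label{sec:prelim}

Let $\varphi>0$ be affine on each edge, with
$\varphi|_{\Gamma_\alpha}(\nu_i)=\gamma_{i\alpha}$ for all $i\in I$ and $\alpha\in\cA_i$.
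Multiplication by $\varphi$ is an isomorphism from $V$ onto $W$. We set
\[
(u,w)=\int_\Gamma uw\,\varphi\,dx,\qquad \dv q=\frac{\partial(\varphi q)}{\varphi},\qquad
c=\frac{\mu\,\partial\varphi}{\varphi},\qquad \cH(x,p)=H(x,p)+c(x)p.
\]
The function $c$ is smooth on each closed edge, and $\cH$ is convex and uniformly Lipschitz
in $p$. Integration by parts gives
\begin{equation}\label{eq:green}
(q,\partial w)=-(\dv q,w)+\sum_{i\in I}K_i(q)\,w(\nu_i)
\qquad\text{for }q\in H^1_b(\Gamma),\ w\in V.
\end{equation}

We embed $L^2(\Gamma)$ in $V'$ by $u\mapsto(u,\cdot)$. Thus $m/\varphi$ represents the
functional associated above with a density $m$. Define $A:V\to V'$ by
\[
\langle Au,w\rangle=(\mu\partial u,\partial w)+(u,w).
\]
The right-hand side is an equivalent scalar product on $V$, and $V$ is dense and compactly
embedded in $L^2(\Gamma)$. By the spectral theorem, $L^2(\Gamma)$ has a basis
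$(e_k)\subset V$, orthonormal for $(\cdot,\cdot)$, with $Ae_k=\lambda_ke_k$ and
$\lambda_k\ge1$. For $s\in\R$, let $X_s$ be the Hilbert space of series $u=\sum u_ke_k$ with
\[
|u|_s^2=\sum_k\lambda_k^su_k^2<\infty.
\]
Then $X_0=L^2(\Gamma)$, $X_1=V$, $X_{-1}=V'$, and $A$ acts isometrically from $X_{s+2}$ onto
$X_s$. In particular $X_2=\{u\in V:Au\in L^2(\Gamma)\}$. Testing $Au$ with functions
supported inside the edges, and then using \eqref{eq:green}, we find
\begin{equation}\label{eq:X2}
\begin{gathered}
X_2=\{u\in H^2(\Gamma):K_i(\mu\partial u)=0\text{ for all }i\},\\
Au=u-\dv(\mu\partial u)=u-\mu\partial^2u-c\,\partial u\quad\text{for }u\in X_2.
\end{gathered}
\end{equation}
By the last formula, $|\cdot|_2$ is equivalent to the $H^2$ norm on $X_2$.

A prime will denote the time derivative. For $s\in\{0,1\}$, let
\[
E_s=L^2(0,T;X_{s+1})\cap W^{1,2}(0,T;X_{s-1}).
\]
Note that $E_1\subset Y$. The expansion of $u\in E_s$ converges in $E_s$, and also in
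$C([0,T];X_s)$ because
$\lambda_k^s\sup_tu_k^2\le C\int_0^T(\lambda_k^{s+1}u_k^2+\lambda_k^{s-1}u_k'^2)\,dt$. Hence
$E_s\subset C([0,T];X_s)$, and
\begin{equation}\label{eq:product}
\frac d{dt}(u,w)=\langle u',w\rangle+\langle w',u\rangle\qquad\text{for }u,w\in E_0.
\end{equation}
The embedding $E_0\subset L^2(Q)$ is compact, by the Aubin-Lions lemma
\cite[Chapter~1, Theorem~5.1]{Lions}.

\begin{lem}\label{lem:cauchy}
Let $s\in\{0,1\}$ and $u^0\in X_s$. Let $G:(0,T)\times X_s\to X_{s-1}$ be measurable in $t$,
with $G(\cdot,0)\in L^2(0,T;X_{s-1})$ and
\[
|G(t,y)-G(t,z)|_{s-1}\le\kappa(t)\,|y-z|_s\qquad\text{for some }\kappa\in L^2(0,T).
\]
Then the problem $u'+Au=G(t,u)$, $u(0)=u^0$, has a unique solution $u\in E_s$. For every
$y\in E_s$,
\begin{equation}\label{eq:residual}
\|u-y\|_{E_s}\le C\big(|u^0-y(0)|_s+\|y'+Ay-G(\cdot,y)\|_{L^2(0,T;X_{s-1})}\big),
\end{equation}
where $C$ depends only on an upper bound for $\|\kappa\|_{L^2}$.
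\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:cauchy}]
Suppose first that $G=g(t)$. The problem consists of the scalar equations
$u_k'+\lambda_ku_k=g_k$, $u_k(0)=u^0_k$. We square them, multiply by $\lambda_k^{s-1}$,
integrate and sum:
\begin{equation}\label{eq:energy}
|u(t)|_s^2+\int_0^t\big(|u'|_{s-1}^2+|u|_{s+1}^2\big)d\tau
=|u^0|_s^2+\int_0^t|g|_{s-1}^2\,d\tau .
\end{equation}
So there is exactly one solution in $E_s$.

In general, for $y\in C([0,T];X_s)$, let $\Psi y\in E_s$ be the solution with
$g=G(\cdot,y)$. Put $\Lambda(t)=\int_0^t\kappa^2d\tau$ and
$\|y\|_*=\sup_te^{-\Lambda(t)}|y(t)|_s$. By \eqref{eq:energy},
\[
|\Psi y(t)-\Psi z(t)|_s^2\le\|y-z\|_*^2\int_0^t\kappa^2e^{2\Lambda}d\tau
\le\tfrac12e^{2\Lambda(t)}\|y-z\|_*^2 .
\]
Thus $\Psi$ is a contraction, and its fixed point is the unique solution. Finally, $u-y$
solves the linear problem with $g=[G(\cdot,u)-G(\cdot,y)]-[y'+Ay-G(\cdot,y)]$, so
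\eqref{eq:residual} follows from \eqref{eq:energy} and Gronwall's lemma.
\end{proof}

\section{The Fokker-Planck equation}\label{sec:FP}

Write $m=\varphi\rho$, so that $\mu\partial m=\varphi(\mu\partial\rho+c\rho)$. The conditions
$m\in L^2(0,T;W)$ and $\partial_tm\in L^2(0,T;V')$ mean that $\rho\in E_0$. Equation
\eqref{eq:weakFP} and the initial condition become
\begin{equation}\label{eq:FP}
\langle\rho',w\rangle+(\mu\partial\rho+b\rho,\partial w)=0
\quad\text{for all $w\in V$ and a.e.\ $t$},\qquad\rho(0)=\rho_0,
\end{equation}
with $b=\partial_p\cH(x,\partial v)$ and $\rho_0=m_0/\varphi$.

\subsection{Existence and uniqueness for the Fokker-Planck equation}

\begin{prop}\label{prop:FP}
For $b\in L^\infty(Q)$ and $\rho_0\in L^2(\Gamma)$, problem \eqref{eq:FP} has a unique
solution $\rho\in E_0$. If $\tilde\rho$ is the solution for another drift
$\tilde b\in L^\infty(Q)$ and the same $\rho_0$, then
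\begin{equation}\label{eq:FPest}
\|\rho\|_{E_0}\le C|\rho_0|_0,\qquad
\|\rho-\tilde\rho\|_{E_0}\le C\|(b-\tilde b)\tilde\rho\|_{L^2(Q)},
\end{equation}
where $C$ depends on $b$ only through an upper bound for $\|b\|_\infty$. The mass
$(\rho(t),1)$ is constant, and $\rho\ge0$ if $\rho_0\ge0$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:FP}]
We apply Lemma~\ref{lem:cauchy} with $s=0$ and
$\langle G(t,\rho),w\rangle=(\rho,w)-(b(t)\rho,\partial w)$. The choices $y=0$ and
$y=\tilde\rho$ in \eqref{eq:residual} give \eqref{eq:FPest}. The test function $w=1$ gives
the conservation of mass. With $\rho^-=\max(-\rho,0)\in L^2(0,T;V)$, we have
\[
\frac12\frac d{dt}|\rho^-|_0^2=-\langle\rho',\rho^-\rangle
=-(\mu\partial\rho^-+b\rho^-,\partial\rho^-)\le C|\rho^-|_0^2 .
\]
The first equality holds for the partial sums of the expansion of $\rho$. It passes to the
limit in integrated form, since their negative parts converge to $\rho^-$ in $C([0,T];X_0)$
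and weakly in $L^2(0,T;V)$. If $\rho_0\ge0$, Gronwall's lemma gives $\rho^-=0$.
\end{proof}

\subsection{Regularity for the Fokker-Planck equation}

\begin{thm}\label{thm:FPreg}
Let $b=F(x,\partial v)$, where $v\in Y$ and $F$ is bounded and Lipschitz on each
$\Gamma_\alpha\times\R$. If $\rho_0\in V$, the solution of \eqref{eq:FP} belongs to $Y$.
\end{thm}

The vertex condition in \eqref{eq:FP} is $K_i(\mu\partial\rho+b\rho)=0$, and it depends on
time. With $\theta$ as in the next lemma, the unknown $e^\theta\rho$ satisfies the fixed
condition of \eqref{eq:X2} instead.

\begin{lem}\label{lem:lift}
For $b$ as in Theorem~\ref{thm:FPreg}, there is $\theta\in Y$ such that $\mu\partial\theta=b$
at both ends of every edge, for a.e.\ $t$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Consider the end $0$ of an edge $\Gamma_\alpha=[0,\ell]$, and let $F_0(p)=F(0,p)/\mu_\alpha$.
Define
\[
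q(x,t)=\frac{v(x,t)-v(x/2,t)}{x/2}=2\int_{1/2}^1\partial v(rx,t)\,dr,\qquad
\vartheta(x,t)=2\int_{x/2}^xF_0(q(y,t))\,dy .
\]
The dilations $w\mapsto w(r\,\cdot)$, $1/4\le r\le1$, are uniformly bounded on $L^2(0,\ell)$
and on $H^1(0,\ell)$. Hence $q\in L^2(0,T;H^1(0,\ell))$, with $q(0,t)=\partial v(0,t)$. As
$F_0$ is Lipschitz,
\[
\partial\vartheta(x,t)=2F_0(q(x,t))-F_0(q(x/2,t))
\]
also belongs to $L^2(0,T;H^1(0,\ell))$, and $\mu_\alpha\partial\vartheta(0,t)=b(0,t)$. The
first expression for $q$ gives
\[
|\partial_t\vartheta(x,t)|
\le C\int_{x/2}^x\big(|\partial_tv(y,t)|+|\partial_tv(y/2,t)|\big)\frac{dy}y
=C\int_{1/4}^1|\partial_tv(rx,t)|\,\frac{dr}r ,
\]
so $\partial_t\vartheta$ is square integrable. We multiply $\vartheta$ by a smooth function
of $x$ equal to $1$ near $0$ and to $0$ on $[\ell/2,\ell]$, and extend the product by zero to
the other edges. Since $\vartheta(0,t)=0$, the result belongs to $Y$. The end $\ell$ is
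treated in the same way, in the coordinate $\ell-x$ and with
$F_0(p)=-F(\ell,-p)/\mu_\alpha$. We take for $\theta$ the sum of these functions over all the
ends of all the edges.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FPreg}]
Every $y\in Y$ is bounded and satisfies
$\partial y\in L^\infty(0,T;L^2)\cap L^2(0,T;L^\infty)$. A product of two such derivatives
lies in $L^2(Q)$, so $Y$ is stable under products and under $y\mapsto e^y$.

The function $\beta=b-\mu\partial\theta$ belongs to $L^2(0,T;H^1_b(\Gamma))$ and vanishes at
the ends of the edges. Consider the problem
\begin{equation}\label{eq:z}
z'+Az=z+z\,\partial_t\theta+\dv(\beta z)-(\mu\partial z+\beta z)\,\partial\theta,\qquad
z(0)=e^{\theta(0)}\rho_0\in V.
\end{equation}
The right-hand side is linear in $z$. Since $H^1_b(\Gamma)\subset L^\infty(\Gamma)$ and
$|\partial\theta(t)|_0$ is bounded, its norm in $X_0$ is at most $\kappa(t)|z|_1$, where
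\[
\kappa=C\big(1+|\partial_t\theta|_0+\|\beta\|_{H^1_b}+\|\partial\theta\|_\infty\big)
\in L^2(0,T).
\]
Lemma~\ref{lem:cauchy} with $s=1$ gives a solution $z\in E_1$. Then
$\hat\rho=e^{-\theta}z$ belongs to $Y$, and its flux is
\[
j=\mu\partial\hat\rho+b\hat\rho=e^{-\theta}(\mu\partial z+\beta z).
\]
By \eqref{eq:X2}, equation \eqref{eq:z} says that $\hat\rho'=\dv j$, and moreover
$K_i(j)=e^{-\theta(\nu_i,t)}K_i(\mu\partial z)=0$. By \eqref{eq:green}, $\hat\rho$ solves
\eqref{eq:FP}. Uniqueness in Proposition~\ref{prop:FP} gives $\rho=\hat\rho\in Y$.
\end{proof}

\section{The Hamilton-Jacobi equation}\label{sec:HJ}

Let $f=\ccV[m]$, and write the test functions in \eqref{eq:weakHJ} as $\varphi w$ with
$w\in V$. That equation becomes
\begin{equation}\label{eq:HJweak}
(v',w)=(\mu\partial v,\partial w)+(\cH(x,\partial v)-f,w)\qquad\text{for all }w\in V.
\end{equation}
Together with the terminal condition, this is
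\begin{equation}\label{eq:HJ}
-v'+Av=v-\cH(x,\partial v)+f,\qquad v(T)=v_T .
\end{equation}
If $f\in L^2(Q)$, any solution $v\in Y$ has $Av\in L^2(Q)$. So the solutions in $Y$ are
exactly the solutions in $E_1$.

\subsection{Existence and uniqueness for the Hamilton-Jacobi equation}

\begin{prop}\label{prop:HJ}
For $f\in L^2(Q)$ and $v_T\in V$, problem \eqref{eq:HJ} has a unique solution $v\in E_1$. The
map $f\mapsto v$ is Lipschitz from $L^2(Q)$ to $E_1$.
\end{prop}

\begin{proof}[Proof of Proposition~\ref{prop:HJ}]
The map $u\mapsto u-\cH(\cdot,\partial u)$ is Lipschitz from $X_1$ to $X_0$. We reverse time
and apply Lemma~\ref{lem:cauchy} with $s=1$, taking for $y$ the solution with another source
term.
\end{proof}

\subsection{Regularity for the Hamilton-Jacobi equation}

\begin{thm}\label{thm:HJreg}
Let $v_T\in D$, and let $f:[0,T]\to H^1_b(\Gamma)$ be H\"older continuous with exponent
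$1/4$. Then the solution of \eqref{eq:HJ} has all the properties listed in
Theorem~\ref{thm:main}(iii)(a), with $\xi=\mu\partial^2v_T-H(\cdot,\partial v_T)+f(T)$.
\end{thm}

Jumps at the vertices are handled by the following splitting, of the kind used in real
interpolation. It will serve again in Section~\ref{sec:MFG}.

\begin{lem}\label{lem:split}
For $w\in H^1_b(\Gamma)$ and $0<h\le T$, one can write $w=w^0+w^1$ with $w^1\in V$ and
\[
|w^0|_0+h^{1/2}|w^1|_1\le Ch^{1/4}\|w\|_{H^1_b}.
\]
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:split}]
Take $w^1=\chi w$, where $\chi(x)=\min\{1,\,x/\sqrt h,\,(\ell_\alpha-x)/\sqrt h\}$ on
$\Gamma_\alpha$. This function vanishes at the vertices, so it lies in $V$. The functions
$1-\chi$ and $\sqrt h\,\partial\chi$ are bounded by $1$ in absolute value and vanish outside
a set of measure at most $C\sqrt h$. The estimate follows from
$\|w\|_\infty\le C\|w\|_{H^1_b}$.
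\end{proof}

Let $e^{-tA}w=\sum_ke^{-\lambda_kt}w_ke_k$. Since $\lambda^ae^{-\lambda t}\le C_at^{-a}$ for
$a\ge0$, we have
\begin{equation}\label{eq:smoothing}
|e^{-tA}w|_r\le Ct^{-(r-s)/2}|w|_s\qquad\text{for }r\ge s,\ t>0.
\end{equation}
In particular $(t,w)\mapsto e^{-tA}w$ and $(t,w)\mapsto Ae^{-tA}w$ are continuous from
$(0,T]\times X_0$ to $V\subset C(\Gamma)$.

\begin{lem}\label{lem:semigroup}
For $0<t\le T$,
\begin{equation}\label{eq:sup}
\|Ae^{-tA}w\|_\infty\le Ct^{-5/4}|w|_0,\qquad
\|Ae^{-tA}w\|_\infty\le Ct^{-1}\|w\|_{H^1_b}.
\end{equation}
If $w\in PC(\Gamma)$, then $\|e^{-tA}w\|_\infty\le\|w\|_\infty$. If moreover $w$ is
continuous at $x_0$, then $(e^{-tA}w)(x)\to w(x_0)$ as $(x,t)\to(x_0,0)$.
\end{lem}

\begin{proof}[Proof of Lemma~\ref{lem:semigroup}]
The one-dimensional inequality $\|u\|_\infty^2\le C|u|_0|u|_1$ and \eqref{eq:smoothing} give
$\|Ae^{-tA}w\|_\infty\le Ct^{s/2-5/4}|w|_s$ for $s=0,1$. This contains the first bound in
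\eqref{eq:sup}, and gives the second by Lemma~\ref{lem:split} with $h=t$.

The function $e^te^{-tA}w$ solves \eqref{eq:FP} with $b=0$, so $e^{-tA}$ preserves order by
Proposition~\ref{prop:FP}. As $e^{-tA}1=e^{-t}$, it does not increase the supremum norm. If
$w$ is continuous at $x_0$ and $\varepsilon>0$, then for large $M$ the function $w$ lies
between the two functions
\[
w_\pm=w(x_0)\pm\big(\varepsilon+M\operatorname{dist}(\cdot,x_0)\big)\in V.
\]
As $t\to0$, $e^{-tA}w_\pm\to w_\pm$ in $V$, hence uniformly. This proves the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:HJreg}]
Let $u(t)=v(T-t)$ and $g(t)=u(t)-\cH(\cdot,\partial u(t))+f(T-t)$. Then
$g\in C([0,T];X_0)$ and $u'+Au=g$, so that
\begin{equation}\label{eq:duhamel}
u(t)=e^{-tA}v_T+\int_0^te^{-hA}g(t-h)\,dh .
\end{equation}
By \eqref{eq:X2}, $v_T\in X_2$ and $g(0)-Av_T=\xi$.

\emph{Step 1: the increments of $g$.} From \eqref{eq:smoothing} and \eqref{eq:duhamel},
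\[
|u(t)|_{5/3}\le|v_T|_2+C\int_0^th^{-5/6}dh\le C .
\]
Hence $u'=g-Au$ is bounded in $X_{-1/3}$. H\"older's inequality
$|w|_1\le|w|_{-1/3}^{1/3}|w|_{5/3}^{2/3}$ then gives $|u(t)-u(t-h)|_1\le Ch^{1/3}$. We apply
the first bound in \eqref{eq:sup} to the increment of $u-\cH(\cdot,\partial u)$, and the
second to the increment of $f$. For $0<h\le t\le T$, this yields
\begin{equation}\label{eq:increment}
\big\|Ae^{-hA}\big(g(t)-g(t-h)\big)\big\|_\infty
\le C\big(h^{-5/4}h^{1/3}+h^{-1}h^{1/4}\big)\le Ch^{-11/12}.
\end{equation}

\emph{Step 2: a formula for $u'$.} We insert \eqref{eq:duhamel} in $u'=g-Au$ and use
$1=e^{-\lambda_kt}+\int_0^t\lambda_ke^{-\lambda_kh}dh$ in each coordinate. We obtain
\begin{equation}\label{eq:uprime}
\begin{gathered}
u'(t)=e^{-tA}\xi+e^{-tA}\big(g(t)-g(0)\big)+R(t),\\
R(t)=\int_0^tAe^{-hA}\big(g(t)-g(t-h)\big)dh .
\end{gathered}
\end{equation}
By \eqref{eq:increment} and dominated convergence, $R\in C([0,T];C(\Gamma))$ and $R(0)=0$.
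It follows that $u'\in C([0,T];X_0)$, and so $u=A^{-1}(g-u')\in C([0,T];X_2)$. Consequently
$\partial u$ and $g$ belong to $C([0,T];PC(\Gamma))$.

\emph{Step 3: conclusion.} The three terms of $u'$ in \eqref{eq:uprime} are continuous on
$\Gamma\times(0,T]$. By Lemma~\ref{lem:semigroup} and Step~2 they are bounded, the last two
tend to $0$ uniformly as $t\to0$, and the first tends to $\xi(x_0)$ as $(x,t)\to(x_0,0)$
whenever $\xi$ is continuous at $x_0$. So $\partial_tv$ is bounded, and it is continuous on
$\Gamma\times[0,T]$ outside the points $(\nu_i,T)$ where $\xi$ jumps. The identity
\[
\mu\partial^2v=-\partial_tv+H(x,\partial v)-f
\]
gives the same properties for $\partial^2v$ on each edge. In particular
$v\in C^{2,1}(\Gamma\times[0,T])$ when $\xi\in C(\Gamma)$. Conversely, if
$v\in C^{2,1}(\Gamma\times[0,T])$, the same identity shows that
$\xi|_{\Gamma_\alpha}(\nu_i)=-\partial_tv(\nu_i,T)$, which does not depend on
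$\alpha\in\cA_i$.
\end{proof}

\section{Existence, uniqueness and regularity for the MFG system}\label{sec:MFG}

By the two previous sections, $(v,\varphi\rho)$ is a weak solution of \eqref{eq:MFG} if and
only if $v\in E_1$ solves \eqref{eq:HJ} with $f=\ccV[\varphi\rho]$, and $\rho\in E_0$ solves
\eqref{eq:FP} with $b=\partial_p\cH(x,\partial v)$ and $\rho_0=m_0/\varphi$. The requirement
$\varphi\rho(t)\in\cM$ is automatic by Proposition~\ref{prop:FP}.

\begin{proof}[Proof of existence in Theorem~\ref{thm:main}]
Given $\sigma\in L^2(Q)$, let $v$ solve \eqref{eq:HJ} with $f=\ccV[\varphi\sigma]$, and let
$\Phi(\sigma)$ solve \eqref{eq:FP} with $b=\partial_p\cH(x,\partial v)$. Since
$|b|\le C_0+\|c\|_\infty$, the range of $\Phi$ is bounded in $E_0$ by \eqref{eq:FPest}. It is
therefore relatively compact in $L^2(Q)$.

Let $\sigma_n\to\sigma$ in $L^2(Q)$. The continuity and linear growth of $\ccV$ give
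$f_n\to f$ in $L^2(Q)$, by dominated convergence along subsequences. Then $v_n\to v$ in $E_1$
by Proposition~\ref{prop:HJ}, so the bounded sequence $b_n$ converges to $b$ in measure. By
\eqref{eq:FPest} and dominated convergence,
\[
\|\Phi(\sigma_n)-\Phi(\sigma)\|_{E_0}\le C\|(b_n-b)\Phi(\sigma)\|_{L^2(Q)}\to0 .
\]
By Schauder's theorem \cite[Corollary~11.2]{GT}, a continuous map of a Banach space into
itself with relatively compact range has a fixed point. A fixed point of $\Phi$ gives a weak
solution.
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem~\ref{thm:main}]
Let $(v_j,m_j)=(v_j,\varphi\rho_j)$, $j=1,2$, be weak solutions. Write $p_j=\partial v_j$,
$\cH_j=\cH(x,p_j)$ and $b_j=\partial_p\cH(x,p_j)$. The product $(\rho_1-\rho_2,v_1-v_2)$
vanishes at $t=0$ and at $t=T$. We compute its derivative by \eqref{eq:product},
\eqref{eq:FP} and \eqref{eq:HJweak}. The diffusion terms cancel, and integration in time
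leaves
\begin{multline*}
\int_Q(m_1-m_2)(\ccV[m_1]-\ccV[m_2])\,dx\,dt
+\int_Qm_1\big[\cH_2-\cH_1-b_1(p_2-p_1)\big]dx\,dt\\
+\int_Qm_2\big[\cH_1-\cH_2-b_2(p_1-p_2)\big]dx\,dt=0 .
\end{multline*}
The last two integrals are nonnegative, because $\cH$ is convex in $p$ and $m_j\ge0$. As
$\ccV$ is strictly increasing, $m_1(t)=m_2(t)$ for a.e.\ $t$. Proposition~\ref{prop:HJ} then
gives $v_1=v_2$.
\end{proof}

\begin{proof}[Proof of regularity in Theorem~\ref{thm:main}]
(a) Since $\rho\in E_0$, we have $|\rho(t)|_0\le C$ and
$|\rho(t)-\rho(t-h)|_{-1}\le Ch^{1/2}$. For $w\in H^1_b(\Gamma)$, split as in
Lemma~\ref{lem:split}, it follows that
\[
\Big|\int_\Gamma\big(m(t)-m(t-h)\big)w\,dx\Big|
\le C\big(|w^0|_0+h^{1/2}|w^1|_1\big)\le Ch^{1/4}\|w\|_{H^1_b}.
\]
As $W\subset H^1_b(\Gamma)$, the map $m:[0,T]\to W'$ is H\"older continuous with exponent
$1/4$. The coupling being smoothing, the same is true of
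$f=\ccV[m]:[0,T]\to H^1_b(\Gamma)$, and Theorem~\ref{thm:HJreg} applies.

(b) The function $F=\partial_pH+c$ is bounded and Lipschitz on each $\Gamma_\alpha\times\R$,
and $\rho_0=m_0/\varphi\in V$. Theorem~\ref{thm:FPreg} gives $\rho\in Y\subset C([0,T];V)$.
Multiplying by $\varphi$, we obtain the stated regularity of $m$.
\end{proof}

\end{document}
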